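# The length of quaternion rank-one decompositions beyond four matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of He, Jiang and Zhu, a quaternion positive semidefinite matrix of rank $r$ that is orthogonal to four Hermitian matrices is a sum of $r$ rank-one matrices orthogonal to all four. We ask how many terms are needed for five matrices, when such a decomposition exists at all. The worst case is $2r^2-O(r)$. For large $r$ it is within $8r$ of Carathéodory's bound, which holds for any number of matrices. Two real or three complex matrices already force $\Theta(r^2)$ terms. We also derive consequences for left eigenvalues, the joint numerical range and the $\mathcal S$-procedure.

## 1 Introduction

Quaternion models in signal and image processing have prompted a study of optimization over the quaternions [8]. For quadratic problems, a basic tool is a decomposition $X=\sum_i x_ix_i^H$ of a positive semidefinite matrix in which all terms have the same inner product with each of several given Hermitian matrices. It converts solutions of a semidefinite relaxation into solutions of the original problem. In this paper we study how many terms such a decomposition needs.

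If $X$ has rank $r$, then $r$ terms suffice for *one* real matrix (Sturm and Zhang [19]), for *two* complex matrices (Huang and Zhang [13]), and for *four* quaternion matrices (He, Jiang and Zhu [10]). With one more matrix a decomposition may fail to exist. Earlier work on that case either exempts two terms from the extra condition [1] or tests whether the relaxation is tight [2]. We keep every condition and allow additional terms. One might expect that one extra matrix costs only a few of them.

We show that it costs almost as much as arbitrarily many matrices do. For $r\ge 387$, *five* quaternion matrices can force $2r^2-9r+10$ terms, while no number of matrices can force more than $2r^2-r$. In the real and complex domains, the first matrix beyond the known theorems likewise raises the worst case from $r$ to order $r^2$.

The closest positive result is due to Hildebrand [12]: the number of terms equals the rank whenever the spectrahedral cone cut out by the constraints is generated by rank-one matrices. Lower bounds close to Carathéodory's are known for completely positive matrices [4] and for truncated moment problems [7], but there the number of quadratic constraints grows with the matrix size. Degtyarev, Itenberg and Kharlamov [6] found quadratic growth of a different quantity, the number of components of an intersection of three real quadrics. To our knowledge, no superlinear lower bound on the number of terms has been given for a fixed number of matrices.

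Our construction has two further implications. The largest finite number of left eigenvalues of an $n\times n$ quaternion matrix is $\Theta(n^4)$. So is the largest finite number of points in which the joint numerical range of five Hermitian matrices touches an enclosing sphere. Moreover, for five quaternion constraints the $\mathcal S$-procedure cannot be replaced by any exact semidefinite condition.

Section 2 fixes notation, and Section 3 proves the main theorem. Section 4 treats the real and complex domains. The joint numerical range and the $\mathcal S$-procedure are discussed in Sections 5 and 6.

## 2 Preliminaries

### 2.1 Hermitian Matrices and Left Eigenvalues

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $d=1,2,4$. The $n\times n$ Hermitian matrices over $\mathbb F$ form a real space $\mathcal H^n(\mathbb F)$ of dimension $n+dn(n-1)/2$. For $\mathbb F=\mathbb H$ this dimension is
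$$D_n=2n^2-n=\binom{2n}{2}.$$
We write $A\bullet X=\operatorname{Re}\operatorname{tr}(A^HX)$, so that $x^HAx=A\bullet xx^H$. Thus every real-valued linear function of $xx^H$ is a Hermitian form in $x$.

For a scalar $q$ and a vector $w$, the vector $qw$ has entries $qw_j$. If $Mw=qw$ with $w\neq0$, then $q$ is a *left eigenvalue* of $M$ and $w$ is a *left eigenvector*. Each $w\lambda$ with $\lambda\ne0$ is then also a left eigenvector, and $(w\lambda)(w\lambda)^H=|\lambda|^2ww^H$.

### 2.2 Isotropic Decompositions and Their Length

**Definition 1.** Given Hermitian matrices $A_1,\dots,A_m$, a vector $x$ is *isotropic* if $x^HA_kx=0$ for all $k$. An *isotropic decomposition* of $X\succeq0$ is an expression $X=\sum_{i=1}^s x_ix_i^H$ with all $x_i$ isotropic. If one exists, the least $s$ is the *length* of $X$. We denote by $L_{\mathbb F}(m,r)$ the largest length over all matrix sizes, all $A_1,\dots,A_m$, and all $X$ of rank at most $r$ that have an isotropic decomposition.

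This covers the equal inner product property. Indeed, let $X$ have rank $r$ and pseudoinverse $X^\dagger$. Every $r$-term decomposition satisfies $x_i^HX^\dagger x_i=1$. Hence it satisfies $x_i^HA_kx_i=A_k\bullet X/r$ exactly when it is isotropic for the matrices $A_k-(A_k\bullet X/r)X^\dagger$.

Clearly $L_{\mathbb F}(m,r)$ is nondecreasing in both arguments. The vectors of a decomposition lie in the range of $X$, so Carathéodory's theorem for cones gives
$$L_{\mathbb F}(m,r)\le\dim\mathcal H^r(\mathbb F).\tag{1}$$
All our lower bounds use the following observation.

**Lemma 1.** *Let $A_1,\dots,A_m,B\in\mathcal H^r(\mathbb F)$, and suppose that $x^HBx\ge0$ for every isotropic $x$. Let $\Pi$ be a coordinate projection and put*
$$W=\{\Pi x:\ x\text{ isotropic},\ x^HBx=0\}.$$
*If $Y$ is a sum of matrices $ww^H$ with $w\in W$, but not of fewer than $s$ of them, then $L_{\mathbb F}(m,r)\ge s$.*

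*Proof.* Lift the terms of $Y$ to isotropic vectors $x_i$ with $x_i^HBx_i=0$, and let $X=\sum_i x_ix_i^H$. Since $B\bullet X=0$, every vector $x$ in any isotropic decomposition of $X$ has $x^HBx=0$. Applying $\Pi$ to that decomposition gives a decomposition of $Y$ with vectors in $W$. ∎

### 2.3 Complexified Quaternions

We identify $\mathbb A=\mathbb H\otimes_{\mathbb R}\mathbb C$ with $\mathbb C^{2\times2}$. Then $\mathbb A^{n\times n}=\mathbb C^{2n\times2n}$, a vector $w\in\mathbb A^n$ is a complex $2n\times2$ matrix, and $qw=(I_n\otimes q)w$. The $\mathbb C$-linear extension of quaternion conjugation is $\bar q=J^{-1}q^\top J$, where $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. We use it to define $ww^H=(w_i\bar w_j)_{i,j}$. If $w$ has columns $a,b\in\mathbb C^{2n}$, then
$$ww^H=(ba^\top-ab^\top)(I_n\otimes J).\tag{2}$$

Let $E=\{(q,w)\in\mathbb A\times\mathbb A^n:w_1=1\}$, a complex affine space of dimension $4n$. An *eigenpair* of $M\in\mathbb A^{n\times n}$ is a zero of the map
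$$E\to\mathbb A^n,\qquad(q,w)\mapsto Mw-qw.$$
It is *regular* if the derivative of this map is invertible there. By the implicit function theorem, regular eigenpairs persist under small perturbations of $M$. The same holds for regular quaternion eigenpairs under quaternion perturbations of a quaternion matrix.

A property holds for *generic* $M$ if it holds outside the zero set of a nonzero complex polynomial. Such a zero set meets $\mathbb H^{n\times n}$ in a set of measure zero.

## 3 The Quaternion Rank-One Decomposition with Five Matrices

In our notation, the theorems of [19], [13] and [10] give
$$L_{\mathbb R}(1,r)=L_{\mathbb C}(2,r)=L_{\mathbb H}(4,r)=r.$$
They also say that a decomposition exists whenever all $A_k\bullet X=0$. This fails for five quaternion matrices: take $X=I_2$ and a basis of the traceless matrices in $\mathcal H^2(\mathbb H)$. Our main result determines, up to a term linear in $r$, how long a decomposition must be in the worst case when it does exist.

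**Theorem 1.** *For all $m\ge5$ and $r\ge387$,*
$$2r^2-9r+10\ \le\ L_{\mathbb H}(m,r)\ \le\ 2r^2-r.$$

The proof rests on three lemmas. The first encodes a left eigenvalue problem in five Hermitian forms. The second produces many left eigenvectors, and the third puts them in general position.

**Lemma 2.** *Let $\mathbb F\in\{\mathbb C,\mathbb H\}$, let $M,N\in\mathbb F^{p\times n}$, and put*
$$W(M,N)=\{w\in\mathbb F^n:\ Nw=0\ \text{ or }\ Mw=qNw\text{ for some }q\in\mathbb F\}.$$
*There are $A_1,\dots,A_{d+1},B\in\mathcal H^{n+2}(\mathbb F)$ satisfying the hypothesis of Lemma 1, with $W=W(M,N)$.*

*Proof.* Write $x=(u,w)\in\mathbb F^2\times\mathbb F^n$ and $\Pi x=w$. Define
$$G(w)=\sum_{j=1}^p\binom{(Mw)_j}{(Nw)_j}\binom{(Mw)_j}{(Nw)_j}^{H},\qquad \Phi(x)=G(w)-uu^H.\tag{3}$$
The $2\times2$ Hermitian matrix $\Phi(x)$ is a real-linear function of $xx^H$. Let the forms $x^HA_kx$ be $\Phi_{11}-\Phi_{22}$ and the $d$ real components of $\Phi_{12}$. Let $x^HBx=\operatorname{tr}\Phi(x)$.

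Then $x$ is isotropic exactly when $G(w)=uu^H+tI_2$ for a real $t$. In that case $t$ is the least eigenvalue of $G(w)\succeq0$, so $x^HBx=2t\ge0$. Consequently $w\in W$ if and only if $G(w)=uu^H$ for some $u$, that is, if and only if $G(w)$ is singular. This means that $c_1Mw+c_2Nw=0$ for scalars $(c_1,c_2)\ne(0,0)$, which is equivalent to $w\in W(M,N)$. ∎

**Lemma 3.** *If $\kappa\ge1$ and $n\ge16\kappa+1$, then some matrix in $\mathbb H^{n\times n}$ has $\kappa^4$ regular quaternion eigenpairs with distinct eigenvalues.*

*Proof.* Let $e,f$ range over $\{1,\boldsymbol i,\boldsymbol j,\boldsymbol k\}$, and write $q=\sum_eq_ee$ with $q_e\in\mathbb R$. The identity $\sum_f\bar fzf=4\operatorname{Re}z$ gives
$$q_e=\tfrac14\sum_f\bar f\,\bar e\,q\,f.\tag{4}$$
Take as coordinates of $w$ the entry $w_1$, then $16\kappa$ entries $g_{e,s,f}$ with $1\le s\le\kappa$, and possibly some unused entries. Define linear expressions in $w$, with coefficients on the left, by
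$$v_{e,0}=w_1,\qquad v_{e,s}=\tfrac14\sum_f\bar f\,\bar e\,g_{e,s,f}-s\,v_{e,s-1}.$$
Consider the $n$ equations
$$\sum_e e\,v_{e,\kappa}=0,\qquad g_{e,s,f}=q\,f\,v_{e,s-1},\qquad w_j=0\ \text{ for unused }w_j.\tag{5}$$
They have the form $Mw=qNw$, where $M,N\in\mathbb H^{n\times n}$ and the first row of $N$ is zero.

Set $w_1=1$. The equations after the first express the remaining coordinates successively as polynomial functions of $q$. By (4), they give $v_{e,s}=(q_e-s)v_{e,s-1}$. The first equation therefore becomes
$$\sum_e e\prod_{s=1}^{\kappa}(q_e-s)=0.$$
It has $\kappa^4$ solutions $q$, each with nonsingular Jacobian. Since the elimination is triangular with unit diagonal, the Jacobian of (5) is also nonsingular at these solutions.

For small $\varepsilon>0$, the matrix $N_\varepsilon=N+\varepsilon I$ is invertible, and the solutions persist when $N$ is replaced by $N_\varepsilon$. The invertible substitution $w'=\varepsilon^{-1}N_\varepsilon w$ preserves the first coordinate. It turns these solutions into regular eigenpairs of $MN_\varepsilon^{-1}$. ∎

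The eigenvectors just constructed are very special. The next lemma shows that a small perturbation removes every unnecessary linear relation among the matrices $ww^H$. Its proof follows the monodromy method behind Harris's uniform position principle [9]. We use one consequence of the classification of finite simple groups [5]: *every finite $6$-transitive permutation group is the symmetric or the alternating group.*

**Lemma 4.** *Let $n\ge20$. A generic $M\in\mathbb A^{n\times n}$ has finitely many eigenpairs, and for any $D_n$ distinct eigenpairs the matrices $ww^H$ are linearly independent.*

*Proof.* We argue in three steps.

**Step 1: one complex matrix has $D_n$ regular eigenpairs with independent $ww^H$.**

For $l=1,\dots,2n$, put
$$\xi_l=(1,l,\dots,l^{n-1})^\top,\qquad\alpha_l=(1,l^n)^\top,\qquad b_l=\xi_l\otimes\alpha_l.$$
By Vandermonde's formula, the $b_l$ form a basis of $\mathbb C^{2n}$. Likewise any $n$ of the $\xi_l$ are independent, as are any two of the $\alpha_l$.

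Given $\beta_1,\dots,\beta_{2n}\in\mathbb C^2$, define $M$ by $Mb_l=\xi_l\otimes\beta_l$. For each $i<j$,
$$q=(\beta_i,\beta_j)(\alpha_i,\alpha_j)^{-1},\qquad w=(b_i,b_j)(\alpha_i,\alpha_j)^{-1}$$
is an eigenpair. By (2), $ww^H$ is a nonzero multiple of $(b_jb_i^\top-b_ib_j^\top)(I_n\otimes J)$. These $D_n$ matrices are independent.

It remains to choose the $\beta_l$ so that all these eigenpairs are regular. Fix $i<j$ and let $R=M-I_n\otimes q$. Its range is spanned by the $2n-2$ vectors $\xi_l\otimes\gamma_l$, where $l\ne i,j$ and $\gamma_l=\beta_l-q\alpha_l$. Consider the condition
$$\mathbb C^{2n}=\operatorname{range}R\oplus(\xi_i\otimes\mathbb C^2)=\operatorname{range}R\oplus(\xi_j\otimes\mathbb C^2).\tag{6}$$
It says that two determinants, polynomial in the $\beta_l$, are nonzero. It holds if $n-1$ of the $\gamma_l$ equal $(1,0)^\top$ and the other $n-1$ equal $(0,1)^\top$. This can be arranged, because $q$ depends only on $\beta_i,\beta_j$. Hence generic $\beta_l$ satisfy (6) for all $i<j$.

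Now let $(\dot q,\dot w)$ lie in the kernel of the derivative, so that $R\dot w=\dot qw$ and $\dot w_1=0$. Multiplying on the right by $\alpha_i$ shows that $\xi_i\otimes\dot q\alpha_i\in\operatorname{range}R$. By (6), $\dot q\alpha_i=0$. Similarly $\dot q\alpha_j=0$, so $\dot q=0$. Also by (6), $\ker R$ is the column space of $w$. Thus $\dot w=wc$ for some $c\in\mathbb A$, and $\dot w_1=0$ forces $c=0$.

**Step 2: for generic $M$, the columns of any six distinct eigenpairs are independent.**

For $t\le6$, let $E_t\subset E^t$ be the nonempty Zariski open set of tuples $(q_i,w^{(i)})_{i\le t}$ for which the $2n\times2t$ matrix $(w^{(1)},\dots,w^{(t)})$ has rank $2t$. Let $T_t$ consist of such a tuple together with a matrix $M$ having all its members as eigenpairs. Then $T_t$ is a bundle over $E_t$ whose fibres are affine spaces of dimension $2n(2n-2t)$. Therefore
$$T_t\text{ is irreducible of dimension }4n^2.\tag{7}$$
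This equals the dimension of the space of matrices. Taking $t=1$, we see that a generic $M$ has finitely many eigenpairs. More generally, the part of $T_t$ over a proper closed subset of $E_t$ has smaller dimension. So a generic $M$ has no tuple of eigenpairs in any prescribed proper closed subset of $E_t$.

Distinct eigenpairs of a generic $M$ have distinct $q$. Otherwise some $M-I_n\otimes q$ would have corank at least $3$, and such $M$ form a set of dimension at most $4n^2-9+4$.

We prove by induction on $t\le6$ that, for generic $M$, every $t$-tuple of distinct eigenpairs lies in $E_t$. The case $t=1$ follows from $w_1=1$. Suppose the claim holds for some $t\le5$. Since $n\ge4t$, the condition
$$\operatorname{span}_{\mathbb C}\{(w^{(1)}_j,\dots,w^{(t)}_j):1\le j\le n\}=\mathbb A^t\tag{8}$$
defines a nonempty Zariski open subset of $E_t$. It therefore holds for every $t$-tuple of distinct eigenpairs of a generic $M$.

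Let $(q,w)$ be one more eigenpair, and suppose that $wa=\sum_{i\le t}w^{(i)}a_i$ with $a,a_i\in\mathbb C^2$. Applying $M-I_n\otimes q$ gives
$$\sum_{i\le t}(q_i-q)\,w^{(i)}_j\,a_i=0\qquad(1\le j\le n).$$
By (8), $(q_i-q)za_i=0$ for every $i$ and every $z\in\mathbb C^{2\times2}$. Since $q_i\ne q$, all $a_i$ vanish, and then $a=0$. This completes the induction.

**Step 3: transfer independence to every set of $D_n$ eigenpairs.**

By Step 1 and (7), the projection $T_1\to\mathbb A^{n\times n}$ is a finite unramified covering, with $\nu\ge D_n$ sheets, over some dense Zariski open set $U$. Shrink $U$ so that Step 2 applies throughout it.

The space of matrices in $U$ with six distinct ordered eigenpairs is then a nonempty Zariski open subset of $T_6$. By (7) it is connected, so the monodromy group is $6$-transitive. The group therefore contains the alternating group on $\nu$ points and is transitive on subsets of size $D_n$.

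It follows that the covering $V\to U$ whose fibres consist of these subsets is connected. Being smooth, $V$ is irreducible. The subsets with dependent matrices $ww^H$ form a Zariski closed subset of $V$. It is proper, because the eigenpairs of Step 1 persist and stay independent for nearby matrices in $U$. Its dimension is therefore less than $4n^2$, and a generic $M$ lies outside its image. ∎

*Proof of Theorem 1.* The upper bound is (1). For the lower bound we may take $m=5$. Let $n=r-2$ and $\kappa=\lfloor(n-1)/16\rfloor$. Then $\kappa\ge24$, and hence
$$\kappa^4\ge512(\kappa+1)^2\ge2n^2>D_n.$$
By Lemma 3, all matrices in some nonempty open subset of $\mathbb H^{n\times n}$ have at least $\kappa^4$ quaternion eigenpairs with distinct eigenvalues.

The quaternion matrices having a left eigenvector with $w_1=0$ form a semialgebraic set of real dimension at most
$$4+4(n-2)+(4n^2-4n)=4n^2-4.$$
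We can therefore choose $M$ in the open set so that it has no such eigenvector and satisfies Lemma 4.

The matrices $ww^H$ with $w\in W(M,I)$ then lie on finitely many rays, and these rays span $\mathcal H^n(\mathbb H)$. The cone they generate has nonempty interior. Choose $Y$ in this cone outside the finitely many subspaces spanned by fewer than $D_n$ of the rays. Lemmas 1 and 2 give
$$L_{\mathbb H}(5,r)\ge D_{r-2}=2r^2-9r+10.\qquad∎$$

## 4 The Real and Complex Domains

The theorems of Sturm and Zhang and of Huang and Zhang also stop exactly where quadratic growth begins. Here we determine the order of growth, but not the leading constant.

**Theorem 2.** *Let $r\ge5$. Then*
$$2\left\lfloor\frac{r-3}{2}\right\rfloor^2\le L_{\mathbb C}(m,r)\le r^2\quad(m\ge3),\qquad
\left\lfloor\frac r4\right\rfloor^2\le L_{\mathbb R}(m,r)\le\frac{r(r+1)}2\quad(m\ge2).$$

The complex case combines Lemma 2 with a grid argument known from moment problems [16, 7]. The real case uses an indefinite pencil of the kind appearing in [3, Theorem 1.1], together with the theorem of Helton and Vinnikov [11]:

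> If $h\in\mathbb R[\theta_1,\theta_2]$ has degree $n$, $h(0)=1$, and $t\mapsto h(t\theta)$ has only real roots for every $\theta\in\mathbb R^2$, then $h=\det(I-\theta_1Q_1-\theta_2Q_2)$ for some real symmetric $n\times n$ matrices $Q_1,Q_2$.

*Proof of Theorem 2.* The upper bounds follow from (1).

**The complex domain.** Let $n=r-2$, and apply Lemma 2 to
$$Mw=(w_2,\dots,w_n)^\top,\qquad Nw=(w_1,\dots,w_{n-1})^\top.\tag{9}$$
Then $W$ consists of the multiples of the vectors $v=(a^{n-1},a^{n-2}b,\dots,b^{n-1})^\top$ with $|a|^2+|b|^2=1$. The matrix $vv^H$ depends only on the point
$$\zeta=(2\operatorname{Re}\bar ab,\ 2\operatorname{Im}\bar ab,\ |a|^2-|b|^2)\in S^2.$$
Every real polynomial of degree at most $n-1$ in $\zeta$ is a Hermitian form in $v$, as one sees by homogenizing with $|a|^2+|b|^2$. Thus an $s$-term decomposition of $Y$ with vectors in $W$ gives a nonnegative measure on $S^2$ with at most $s$ atoms. Its moments up to degree $n-1$ are determined by $Y$.

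Let $\kappa=\lfloor(n-1)/2\rfloor$, and let $p$ be a real polynomial of degree $\kappa$ with $\kappa$ distinct roots in $(0,\frac12)$. The set
$$\Gamma=\{\zeta\in S^2:p(\zeta_1)=p(\zeta_2)=0\}$$
has $2\kappa^2$ points. Let $Y$ correspond to the counting measure on $\Gamma$.

Any measure representing $Y$ integrates $p(\zeta_1)^2+p(\zeta_2)^2$ to zero, so it is supported on $\Gamma$. On $\Gamma$, the indicator of each point agrees with a polynomial of degree at most $2\kappa-1$: take Lagrange polynomials in $\zeta_1$ and $\zeta_2$, times an affine function of $\zeta_3$. Hence every point of $\Gamma$ has mass one, and $s\ge2\kappa^2$. Lemma 1 gives the bound.

**The real domain.** Let $g=\lfloor r/4\rfloor$ and $n=2g$. For $\theta\in\mathbb R^2$, put
$$\sigma(\theta)=\begin{pmatrix}\theta_1&\theta_2\\\theta_2&-\theta_1\end{pmatrix},\qquad
P^0(\theta)=(\sigma(\theta)-I_2)\oplus\bigoplus_{j=2}^{g}(jI_2-\sigma(\theta)).$$
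Then $\det P^0(\theta)=\prod_{j=1}^g(j^2-|\theta|^2)$. Choose a real symmetric pencil $P(\theta)=C-\theta_1P_1-\theta_2P_2$, close to $P^0$, such that:

- (a) $h=\det P$ is irreducible of degree $n$;
- (b) the entries of $\operatorname{adj}P$ on and above the diagonal are linearly independent polynomials.

Both conditions hold generically. For (a), apply Bertini's theorem to the determinant of the generic symmetric matrix, which is irreducible. For (b), one example suffices. Take $\operatorname{diag}(\ell_1,\dots,\ell_n)+\ell_0\mathbf 1\mathbf 1^\top$, where the affine functions $\ell_0,\dots,\ell_n$ define lines in general position, and put $\pi_{ij}=\prod_{t\ne i,j}\ell_t$. The adjugate has off-diagonal entries $-\pi_{ij}$ and diagonal entries $\sum_{0\le j\le n,\,j\ne i}\pi_{ij}$. The $\pi_{ij}$ with $0\le i<j\le n$ are independent, since only $\pi_{ij}$ is nonzero at the point $\ell_i=\ell_j=0$.

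If the perturbation is small enough, then for every unit vector $\omega$ the polynomial $h(t\omega)$ has $n$ simple real roots, close to $\pm1,\dots,\pm g$. The Helton–Vinnikov theorem gives a pencil $Q(\theta)=I-\theta_1Q_1-\theta_2Q_2$ with determinant $h/h(0)$. The roots close to $1$ trace a smooth closed curve $O$. For $\theta\in O$, the matrix $Q(\theta)$ is positive semidefinite and singular. The matrix $P(\theta)$ has one eigenvalue close to $-2$ and a simple zero eigenvalue, and its other eigenvalues are positive.

On $\mathbb R^{2n}$ define $A_k=P_k\oplus Q_k$ for $k=1,2$, and $B=C\oplus I$. Every isotropic $x=(u,w)$ satisfies
$$x^\top Bx=u^\top P(\theta)u+w^\top Q(\theta)w\qquad\text{for all }\theta.\tag{10}$$
At the point of $O$ with polar angle $\varphi\in[0,2\pi]$, choose the unit eigenvector for the negative eigenvalue of $P(\theta)$ that is close to $(-\sin\frac\varphi2,\cos\frac\varphi2,0,\dots,0)$. It is continuous in $\varphi$ and takes opposite values at $0$ and $2\pi$. It is therefore orthogonal to $u$ for some $\theta\in O$. For that $\theta$, both terms in (10) are nonnegative. Thus $x^\top Bx\ge0$, and equality forces $P(\theta)u=0$.

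Conversely, let $\theta\in O$, and take nonzero $u\in\ker P(\theta)$ and $w\in\ker Q(\theta)$. The vector $(u^\top P_ku)_{k=1,2}$ is normal to $O$ at $\theta$, as follows by differentiating the simple zero eigenvalue along $O$. So is $(w^\top Q_kw)_{k=1,2}$, because $w^\top Q(\cdot)w$ attains its minimum on $O$ at $\theta$. The inner products of these two normals with $\theta$ are $u^\top Cu$ and $|w|^2$. The first is negative, because $u/|u|$ is close to the first block, where $P^0(0)=-I_2$. After rescaling $w$, the two normals therefore cancel. Then $x=(u,w)$ is isotropic, and $x^\top Bx=0$ by (10).

Hence Lemma 1 applies with $\Pi x=u$ and $W=\bigcup_{\theta\in O}\ker P(\theta)$. For nonzero $u\in\ker P(\theta)$, the matrix $uu^\top$ is a nonzero multiple of $\operatorname{adj}P(\theta)$. If a symmetric $S$ is orthogonal to all these matrices, then the polynomial $S\bullet\operatorname{adj}P$, of degree less than $n$, vanishes on $O$. By (a) it is zero, and by (b) we get $S=0$.

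The matrices $uu^\top$ with $u\in W$ thus generate a cone of dimension $n(n+1)/2$. Sums of $s$ of them depend smoothly on $2s$ parameters, so they form a null set if $2s<n(n+1)/2$. Some $Y$ in the cone therefore needs at least $n(n+1)/4\ge g^2$ terms. Since $2n\le r$, the bound follows. ∎

## 5 The Joint Numerical Range

The joint numerical range of Hermitian matrices $A_1,\dots,A_m$ is
$$\mathcal F(A_1,\dots,A_m)=\{(x^HA_1x,\dots,x^HA_mx):x^Hx=1\}.$$
Anderson's theorem (see [20]) concerns two complex Hermitian $n\times n$ matrices whose range lies in the closed unit disc. If the range meets the unit circle in a finite set, that set has at most $n$ points.

Every square quaternion matrix has a left eigenvalue [21], and Sebek [18] reports examples with more than $n$ isolated ones, such as five for $n=3$. Our construction links these two counting problems and determines their order in the quaternion domain.

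**Theorem 3.** *For $n\ge20$, each of the following numbers lies between $\lfloor(n-1)/16\rfloor^4$ and $8n(16n-1)^3$:*

1. *the largest finite number of left eigenvalues of a matrix in $\mathbb H^{n\times n}$;*
2. *the largest finite cardinality of $\mathcal F(A_1,\dots,A_5)\cap S^4$, over all $A_k\in\mathcal H^n(\mathbb H)$ whose joint numerical range lies in the closed unit ball.*

*Proof.* The choice of $M$ in the proof of Theorem 1 is possible for every $n\ge20$. It gives the lower bound for the first number.

Next, let $M$ be arbitrary and use (3) with $N=I$. The form $\operatorname{tr}G(w)=|Mw|^2+|w|^2$ is positive definite, so it equals $x^Hx$ after an invertible substitution $x=Sw$. Define five Hermitian forms in $x$ as the coordinates of
$$(G_{11}-G_{22},\,2G_{12})\in\mathbb R\times\mathbb H.$$
This vector has squared norm $(\operatorname{tr}G)^2-4(G_{11}G_{22}-|G_{12}|^2)$. The joint numerical range therefore lies in the unit ball and meets the sphere exactly where $G(w)$ is singular. The contact points are
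$$\frac{(|q|^2-1,\ 2q)}{|q|^2+1},\qquad q\text{ a left eigenvalue of }M.$$
Distinct $q$ give distinct points, so the first number is at most the second.

Finally, suppose that $\mathcal F(A_1,\dots,A_5)$ lies in the unit ball. For $\theta\in S^4$, the matrix $I-\sum_k\theta_kA_k$ is positive semidefinite, and it is singular exactly when $\theta$ is a contact point. Its determinant as a real linear map has degree at most $4n$. If the contact set is finite, stereographic projection from a point outside it identifies it with the zero set of a polynomial of degree at most $8n$ on $\mathbb R^4$. By Milnor's theorem [14], the zero set of a polynomial of degree at most $\delta$ on $\mathbb R^4$ has at most $\delta(2\delta-1)^3$ components. ∎

## 6 S-Procedure

For quaternion Hermitian matrices $A_1,\dots,A_m$, consider the cone
$$\mathcal C(A_1,\dots,A_m)=\{F:\ x^HFx\ge0\text{ whenever }x^HA_kx\ge0\text{ for all }k\}.$$
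Assume Slater's condition, namely that some $x$ makes all $m$ forms positive. For $m\le4$, the $\mathcal S$-procedure is lossless [10]: the cone consists of those $F$ with $F-\sum_k\tau_kA_k\succeq0$ for some $\tau\ge0$. In particular it is a *spectrahedral shadow*, that is, a linear image of the solution set of a linear matrix inequality. We show that for $m=5$ no choice of auxiliary variables restores such a description.

We use two known facts. Among convex cones, spectrahedral shadows are closed under linear sections, linear images and duality [15]. The cone of nonnegative real polynomials of degree at most six in two variables is not a spectrahedral shadow (Scheiderer [17]).

**Theorem 4.** *There are $A_1,\dots,A_5\in\mathcal H^9(\mathbb H)$ satisfying Slater's condition for which $\mathcal C(A_1,\dots,A_5)$ is not a spectrahedral shadow.*

*Proof.* Apply Lemma 2 over $\mathbb H$ to the matrices (9) with $n=7$. The five forms do not all vanish at $u=(1,0)^\top$, $w=0$. Replacing them by suitable independent real combinations makes all five positive there and leaves the isotropic vectors unchanged.

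Suppose that $\mathcal C(A_1,\dots,A_5)$ is a spectrahedral shadow. Its dual is the cone generated by the matrices $xx^H$ with all $x^HA_kx\ge0$; this cone is closed because it has a compact base. Intersect it with the subspace
$$A_1\bullet X=\dots=A_5\bullet X=B\bullet X=0,$$
and project to the $w$-block. By Lemma 2, the result is the cone generated by the $ww^H$ with $w\in W(M,N)$.

The set $W(M,N)$ consists of the right multiples of $v(q)=(1,q,\dots,q^6)^\top$ and of the last unit vector, which is a limit of such multiples. Dualizing again shows that
$$\mathcal P=\{Z\in\mathcal H^7(\mathbb H):v(q)^HZv(q)\ge0\text{ for all }q\in\mathbb H\}$$
is a spectrahedral shadow.

Index the entries of $Z$ from $0$ to $6$. Restrict to complex Hermitian $Z$ with $Z_{st}=0$ for $s+t>6$. Through $f(z)=\sum_{s,t}Z_{st}\bar z^sz^t$, these matrices correspond bijectively and linearly to the real polynomials of degree at most six in $\operatorname{Re}z$ and $\operatorname{Im}z$.

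Write $q=a+b\iota$, where $a,b$ are real and $\iota$ is a unit imaginary quaternion, and put $z=a+b\boldsymbol i$. If $v(z)=\alpha+\beta\boldsymbol i$ with real vectors $\alpha,\beta$, then $v(q)=\alpha+\beta\iota$, and so
$$v(q)v(q)^H=\alpha\alpha^\top+\beta\beta^\top+(\beta\alpha^\top-\alpha\beta^\top)\iota.$$
Let $c\in[-1,1]$ be the $\boldsymbol i$-component of $\iota$. Since $Z$ is complex,
$$v(q)^HZv(q)=\frac{1+c}{2}f(z)+\frac{1-c}{2}f(\bar z).$$
Hence $Z\in\mathcal P$ exactly when $f\ge0$ on $\mathbb C$. This section of $\mathcal P$ is the cone in Scheiderer's theorem, a contradiction. ∎
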